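# Weighting without a Link Function: Minimax Rates for Ordinal Propensity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration entropy, like a parametric propensity model, fixes a link between a score and the probability of response. We ask what weighting can achieve once the link is dropped. Units respond independently, and their response probabilities are assumed only to be ordered by an unknown member of a given class of scores. We allow any class whose level sets have finite Vapnik–Chervonenkis dimension. Two numbers describe such a class: the dual shatter exponent $d\ge2$ of its level sets, and an exponent $\gamma\in[0,1]$ such that it ranks $N$ units in at most $\exp\{O(N^\gamma\log N)\}$ ways. Put

$$\beta=\max\Big\{\frac{d-\gamma(d-1)}{2d-1},\ \frac{d+1}{3d-1}\Big\}.$$

Without using outcomes, we construct strata within which the propensity varies on average by $N^{-\beta}$, up to logarithms. If the propensities are bounded away from zero, the resulting nonnegative weights have bias $N^{-\beta}$ and root mean squared error $N^{-\min(\beta,1/2)}$ for every bounded outcome, again up to logarithms. For integer $d$, no outcome-free weights achieve better exponents over all models with the given $(d,\gamma)$. Such weights therefore attain the exponent $1/2$ in all these models if and only if $d\le3$ or $\gamma\le1/(2d-2)$. An estimator that uses the outcomes always attains it.

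Suppose that $\beta>1/2$, as it is for every semialgebraic parametric family of scores. Under random sampling, strict positivity and a moment condition, and with calibration on sets that generate the covariate $\sigma$-field, the same weights are doubly robust. They attain the nonparametric efficiency bound when either model holds, with no smoothness assumption.

**Keywords:** Balancing score; Calibration; Doubly robust estimation; Minimax rate; Partially observed data; Subclassification.

## 1. Introduction

Weights for incomplete data are often prepared before any outcome is examined. A survey agency releases one weight per respondent for all later analyses, and the designer of an observational study forms strata while blind to the responses. Such outcome-free weights must work for variables about which nothing was assumed. Under missing at random, their validity then rests on a model for the propensity score (Robins and Ritov, 1997).

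That model usually has two parts. The first is ordinal: some score in a given class tells which of two units is more likely to respond. The second is a link function that turns the score into a probability. Subject knowledge often supports the first part and seldom the second. In calibration (Deville and Särndal, 1992), the link enters through the choice of distance, and a wrong choice causes bias (Haziza and Lesage, 2016). Sieve methods avoid the choice, but their efficiency depends on smoothness or approximation rates (Hirano, Imbens and Ridder, 2003; Chan, Yam and Zhang, 2016; Han and Ding, 2026).

Our starting point is Pervin, Wang and Kim (2026), who extend the generalized entropy calibration of Kwon, Kim and Qiu (2025) to estimating equations. They observe that the derivative of the entropy acts as a link function, and they argue that calibration can represent augmentation. Their theory uses a parametric propensity model, and it reaches the efficiency bound when a fitted outcome model is correct as well. Every strictly convex entropy has an increasing derivative, so monotonicity is the property that all their links share. This suggests two questions. How much can be done with ordinal information alone? When can weights built from it do as well as an estimator that uses the outcomes?

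The closest earlier work concerns a single parametric index. Wang, Zhang, Richardson and Zhou (2016) subclassify on the ranks of a fitted propensity score. Liu and Qin (2022) and Xu and Otsu (2022) estimate a monotone link by isotonic regression. The theory of Liu and Qin, for example, assumes a smooth link, a smooth covariate density and an identified index, and it gives efficiency when the outcome depends on the same index. Matching on $q$ continuous covariates leaves a bias that can be of order $N^{-1/q}$ (Abadie and Imbens, 2006). Inexact matches can also invalidate randomization tests (Guo and Rothenhäusler, 2023; see also Jin, 2026). We know of no minimax theory for general ordinal models.

The main idea is that a balancing score, in the sense of Rosenbaum and Rubin (1983), can be learned much more accurately than the propensity score. Even for a known ordering, the minimax error for a monotone propensity is of order $N^{-1/3}$. We show, however, that the heterogeneity left inside suitable strata is bounded by a *linear* contrast of the propensities, taken from a short list. All contrasts on the list can be estimated without bias, so the strata can be chosen to make the largest of them small. The link is never estimated.

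Several ingredients are borrowed. The selection rule is a minimum-distance argument in the manner of Yatracos (1985), applied to relatives of the rank correlation of Han (1987). The strata follow the paths of low crossing number of Chazelle and Welzl (1989). Their balance properties are derived as in the discrepancy bound of Matoušek, Welzl and Wernisch (1993).

We obtain three results. The first is an upper bound for strata and weights in every ordinal model whose level sets have finite Vapnik–Chervonenkis (VC) dimension, with arbitrary fixed covariates. The second is a lower bound with the same exponent for the hardest models of each complexity, valid for all outcome-free weights. Together they give the boundary beyond which outcome-free weighting can be polynomially worse than estimation that uses the outcomes. The third is that, strictly inside this boundary, one set of weights is doubly robust and efficient for smooth estimating equations, under the conditions stated in Section 4.4.

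Section 2 defines ordinal models, and Section 3 constructs the weights. Section 4 states the results. Sections 5 and 6 treat computation and examples, and Section 7 concludes. The proofs are in the Supplementary Material that follows.

## 2. Basic Setup

Consider units $1,\dots,N$ with fixed covariates $O_i$ and fixed outcomes $y_i$. The response indicators $\delta_i$ are independent with $P(\delta_i=1)=\pi_i$, and $y_i$ is seen only when $\delta_i=1$. For a random sample with data missing at random (MAR), this is the conditional model given the full data. The target is $\bar y=N^{-1}\sum_iy_i$.

*Outcome-free weights* are real numbers $w_i$ computed from the covariates, the response indicators and independent randomization, with $w_i=0$ when $\delta_i=0$. They give the estimator $\hat\theta_w=N^{-1}\sum_iw_iy_i$, which we assess by

$$\operatorname{Bias}(w;\pi)=\sup_{y\in[-1,1]^N}|E\hat\theta_w-\bar y|=\frac1N\sum_i|Ew_i-1|,$$

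$$\operatorname{RMSE}(w;\pi)=\sup_{y\in[-1,1]^N}\{E(\hat\theta_w-\bar y)^2\}^{1/2}.$$

Let $\mathcal R$ be a nonempty set of score vectors $s\in\mathbb R^N$. Two scores are identified if they rank the units in the same way, ties included. The *ordinal model* is

$$\Pi=\{\pi\in[0,1]^N:\ \pi_i=F(s_i)\text{ for some }s\in\mathcal R\text{ and some nondecreasing }F\}.$$

For $\eta>0$, put $\Pi_\eta=\Pi\cap[\eta,1]^N$. Let $\mathcal H$ be a family of sets of units that contains every set $\{i:s_i>t\}$ with $s\in\mathcal R$ and $t\in\mathbb R$. It then contains every upper level set of every $\pi\in\Pi$. It may also contain further sets on which balance is desired.

**Definition.** Let $d\ge2$, $\gamma\in[0,1]$ and $A\ge1$. The model has *type $(d,\gamma)$ with constant $A$* if:

- **(T1)** any $l\ge1$ members of $\mathcal H$ divide the units into at most $Al^d$ nonempty cells, and $|\mathcal H|\le N^A$;
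- **(T2)** $\log|\mathcal R|\le AN^\gamma\log N$.

Condition (T1) concerns individual level sets. It holds for some $d$ and $A$ whenever $\mathcal H$ has bounded VC dimension, by Sauer's lemma and the duality theorem of Assouad (1983). Condition (T2) limits how the level sets can be combined into a ranking. It is no restriction when $\gamma=1$, since there are at most $N^N$ rankings.

**Remark 1.** A finite VC dimension is needed for any uniform result, by the argument of Robins and Ritov (1997). If the level sets of the scores shatter the units, then $\{1/4,3/4\}^N\subset\Pi$. Draw the pairs $(\pi_i,y_i)$ independently, with $\pi_i$ uniform on $\{1/4,3/4\}$ and $y_i=\pm1$. Let the conditional means of $y_i$ at these two propensities be either $(0,0)$ or $(1,-1/3)$. The observed data have the same law in both cases, whereas $\bar y$ tends to $0$ in the first and to $1/3$ in the second.

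Put $\gamma_*=\min\{\gamma,(d-1)/(3d-1)\}$. The exponent in the abstract can then be written as

$$\beta=1-\frac{(1+\gamma_*)(d-1)}{2d-1}.\tag{1}$$

It always exceeds $1/3$. When $\gamma=0$, it equals $d/(2d-1)$ and exceeds $1/2$.

For a collection $\mathcal S$ of disjoint strata, define the *heterogeneity*

$$V(\mathcal S;\pi)=\sum_{S\in\mathcal S}\frac1{|S|}\sum_{i,j\in S}|\pi_i-\pi_j|.$$

It vanishes exactly when the propensity is constant in each stratum, that is, when stratum membership is a balancing score.

## 3. Proposed Estimators

Write $\ell=\log N$, and set

$$B=\lfloor N^{(1+\gamma_*)d/(2d-1)}\rfloor,\qquad K=\lfloor N/B\rfloor,\qquad L=\lceil\ell^2\rceil,$$

$$k=\lceil N^{1-\beta}\ell^3\rceil,\qquad \tau=N^{1-\beta}\ell^4.$$

We take $N$ large enough that $2k\le B$. The construction forms $K$ large blocks from a selected score and then divides each block into strata of size about $L$.

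### 3.1 Learning the strata

For $s\in\mathcal R$, sort the units by $s$, breaking ties by label. Cut the list into $K$ consecutive *blocks*, of which the first $K-1$ have size $B$. Given a second score $s'\in\mathcal R$, sort each of these blocks by $s'$ in the same way. Define the contrast $\psi(s,s')\in\{-1,0,1\}^N$ to be $1$ on the last $k$ units of each block, $-1$ on the first $k$, and $0$ elsewhere.

Draw independent pilot indicators $\xi_i$ with $P(\xi_i=1)=1/\ell$, and select

$$\hat s\in\arg\min_{s\in\mathcal R}\ \max_{s'\in\mathcal R}\ \ell\sum_i\psi_i(s,s')\,\xi_i\delta_i.\tag{2}$$

A score is thus penalized when some other score can still separate likely from unlikely respondents inside its blocks. The *main sample* is $I=\{i:\xi_i=0\}$. Its size $n$ satisfies $n/N\to1$ in probability.

Now arrange each block of $\hat s$ in a sequence in which every $H\in\mathcal H$ separates $O(B^{1-1/d})$ consecutive pairs. Fact A.1 provides such a sequence, which we fix as a function of the block. Delete the pilot units, and cut the remainder into consecutive strata with sizes in $[L,2L)$. Call the resulting stratification $\hat{\mathcal S}$.

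### 3.2 Calibration

For a unit $i$ in a stratum $S$ with $R_S$ respondents, the base weight is $a_i=\delta_i|S|/\max(R_S,1)$. The calibration weights $(\omega_i)_{i\in I}$ minimize $\sum_{i\in I}(\omega_i-a_i)^4$ subject to

$$\omega_i\ge0,\qquad(1-\delta_i)\omega_i=0,\qquad\sum_{i\in I}\omega_i=n,\qquad\max_{H\in\mathcal H}\Big|\sum_{i\in I\cap H}(\omega_i-1)\Big|\le\tau.\tag{3}$$

The final weights are $\hat w_i=(N/n)\omega_i$ on $I$ and zero elsewhere. The estimator is

$$\hat\theta=\frac1n\sum_{i\in I}\omega_iy_i.$$

If some block has fewer than $L$ main units, or if (3) is infeasible, all weights are set to zero.

The objective does not act as a response model. When $\pi\in\Pi_\eta$, the base weights already satisfy (3) with high probability and are left unchanged. The constraints provide protection when the ordinal model is wrong.

## 4. Large-sample properties

In the upper bounds, the model has type $(d,\gamma)$ with constant $A$, and $N\ge N_0$. The constants $N_0$ and $C$ depend only on $A$, $d$, $\gamma$ and, where it appears, $\eta$.

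### 4.1 Accuracy of the balancing score

The first result requires neither positivity nor a correct model.

**Theorem 4.1 (Oracle inequality).** *For every $\pi\in[0,1]^N$, with probability at least $1-N^{-2}$, the strata are defined, $n\ge N/2$, and*

$$V(\hat{\mathcal S};\pi)\le6k+6\inf_{\pi'\in\Pi}\sum_i|\pi_i-\pi_i'|.$$

Under the model, the average heterogeneity is therefore $O(N^{-\beta}\log^3N)$. The data are then close to a stratified randomized experiment, in the following sense.

**Corollary 1 (An embedded experiment).** *Let $\pi\in\Pi$. On an enlarged probability space there are indicators $(\delta_i')_{i\in I}$ which, given the pilot data, are independent and have a common distribution within each stratum. With probability at least $1-2N^{-2}$,*

$$\sum_{i\in I}|\delta_i-\delta_i'|\le12k.$$

When $\beta>1/2$, the observed study differs from the experiment in $o(\sqrt N)$ assignments.

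### 4.2 Bias, risk and double robustness

The next result turns the bound on heterogeneity into a bound for the weights. Its second part covers the case in which only an outcome model holds.

**Theorem 4.2 (Upper bounds).**

*(a) For every $\pi\in\Pi_\eta$,*

$$\operatorname{Bias}(\hat w;\pi)\le CN^{-\beta}\log^3N,\qquad\operatorname{RMSE}(\hat w;\pi)\le C(N^{-1/2}+N^{-\beta}\log^3N).$$

*(b) Let $\pi\in[\eta,1]^N$ be arbitrary. Suppose that the $y_i\in[-1,1]$ are independent random variables, independent of $(\delta,\xi)$. Suppose that their mean vector is $\pm m_1\pm\dots\pm m_J$, where each $m_j\in[-1,1]^N$ has all its upper level sets in $\mathcal H$. Then*

$$\{E(\hat\theta-\bar y)^2\}^{1/2}\le C(N^{-1/2}+JN^{-\beta}\log^4N).$$

### 4.3 Optimality and the limit of outcome-free weighting

The exponent $\beta$ cannot be improved, even by weights that are negative, very large, or not based on strata.

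**Theorem 4.3 (Lower bounds).** *Let $d\ge2$ be an integer and $\gamma\in[0,1]$.*

*(a) There are constants $A$ and $c>0$ and, for all large $N$, a model of type $(d,\gamma)$ with constant $A$ that has the following property. Consider any rule, possibly randomized and using all the response indicators, that covers at least $N/2$ units by disjoint strata $\mathcal S$ of size at least two. Then*

$$\sup_{\pi\in\Pi_{1/4}}EV(\mathcal S;\pi)\ge cN^{1-\beta}.$$

*(b) For every $\epsilon\in(0,1)$ there are constants $A$ and $c>0$ and, for all large $N$, a model of type $(d,\gamma)$ with constant $A$ in which all outcome-free weights satisfy*

$$\sup_{\pi\in\Pi_{1/4}}\operatorname{RMSE}(w;\pi)\ge c(N^{-1/2}+N^{-\beta-\epsilon}).$$

*If in addition $Ew_i^2\le4N^2$ for all $i$ and all $\pi\in\Pi_{1/4}$, then*

$$\sup_{\pi\in\Pi_{1/4}}\operatorname{Bias}(w;\pi)\ge cN^{-\beta-\epsilon}.$$

The moment restriction in the last statement holds for all nonnegative weights whose total is at most $N$.

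The obstruction in part (b) comes from ignoring the outcomes. The following comparison is a direct application of online multiaccuracy (Gupta et al., 2022) and of its connection with propensity weighting (Kim et al., 2022).

**Lemma 4.4.** *There is an estimator $\tilde\theta$, computed from $(\delta_i,\delta_iy_i)_{i\le N}$ and $\mathcal H$, such that $E(\tilde\theta-\bar y)^2\le CN^{-1}\log N$ for all $\pi\in\Pi_\eta$ and $y\in[-1,1]^N$.*

**Corollary 2 (The boundary).** *Let $d\ge2$ be an integer and $0<\eta\le1/4$. Outcome-free weights attain $\sup_{\pi\in\Pi_\eta}\operatorname{RMSE}=N^{-1/2+o(1)}$ in every sequence of models of type $(d,\gamma)$ with a fixed constant if and only if*

$$d\le3\qquad\text{or}\qquad\gamma\le\frac1{2d-2}.$$

*Otherwise there is such a sequence in which the worst-case error of all outcome-free weights exceeds that of $\tilde\theta$ by a positive power of $N$.*

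The lower bounds concern the hardest models of each type. A particular model may permit a faster rate.

### 4.4 Efficiency under either model

Now let $(O_i,Y_i,\delta_i)$ be independent copies of $(O,Y,\delta)$, with $\delta\perp Y\mid O$. Write $\pi(O)=P(\delta=1\mid O)$, $m(O)=E(Y\mid O)$ and $\theta_0=EY$. Fix a class $\mathcal F$ of measurable scores on the covariate space, and a class $\mathcal H$ of measurable sets that contains their strict upper level sets. We take the choices in Section 3 to be measurable, and assume the following.

- **(E1)** On any $N\ge2$ covariate values, $(\mathcal F,\mathcal H)$ induces a model of type $(d,\gamma)$ with the same constant $A$, and $\beta>1/2$.
- **(E2)** $\mathcal H$ generates the $\sigma$-field of the covariate space.
- **(E3)** $\pi(O)\ge\eta>0$, and $E|Y|^r<\infty$ for some $r>1/(\beta-1/2)$.

The two working models are:

- **(PS)** $\pi(O)=F\{s(O)\}$ for some $s\in\mathcal F$ and some nondecreasing $F$.
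- **(OR)** $m$ is a finite linear combination of functions that have finite $r$th moments and whose strict upper level sets lie in $\mathcal H$.

The efficient influence function in the nonparametric model is

$$\varphi=\frac{\delta}{\pi(O)}\{Y-m(O)\}+m(O)-\theta_0.$$

Let $\hat m_i$ be the respondent mean of $Y$ in the stratum of unit $i$, or zero if that stratum has no respondent.

**Theorem 4.5 (Linearization).** *Assume (E1)–(E3), and suppose that (PS) or (OR) holds. Then*

$$\hat\theta-\theta_0=\frac1N\sum_{i=1}^N\varphi_i+o_p(N^{-1/2}),$$

*and*

$$\frac1n\sum_{i\in I}\{\omega_i(Y_i-\hat m_i)+\hat m_i-\hat\theta\}^2\ \xrightarrow{p}\ E\varphi^2.$$

The weights depend on no outcome, so they can be used in any estimating equation for a full-data vector $Z=(O,M)$ with $\delta\perp M\mid O$.

**Corollary 3 (Estimating equations).** *Let $EU(\theta_0;Z)=0$, where $U$ and $\theta$ have the same fixed dimension. Suppose that $U$ is continuously differentiable near $\theta_0$, that its derivative has a square-integrable envelope there, and that $\Gamma=E\,\partial_\theta U(\theta_0;Z)$ is nonsingular. Suppose that the hypotheses of Theorem 4.5 hold with each component of $U(\theta_0;Z)$ in place of $Y$, and let $\varphi$ be the vector of the corresponding influence functions. Then, with probability tending to one, $\sum_{i\in I}\omega_iU(\theta;Z_i)=0$ has a root satisfying*

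$$\hat\theta-\theta_0=-\Gamma^{-1}\frac1N\sum_{i=1}^N\varphi_i+o_p(N^{-1/2}).$$

**Remark 2.** Knowledge of the propensity score does not lower the efficiency bound (Robins, Rotnitzky and Zhao, 1994; Hahn, 1998). Suppose that a correct parametric propensity model is contained in (PS). Under the conditions above, the proposed estimator is then asymptotically at least as precise as every estimator that is regular in that model. This includes regular augmented and entropy calibration estimators, whatever outcome model they use. A correct parametric outcome model can permit a smaller variance, and we claim no dominance in that case.

## 5. Computation

Suppose that $\mathcal R$ and $\mathcal H$ have been listed. When $\gamma=0$, problem (2) compares polynomially many pairs. The sequences in Section 3.1 can be found in polynomial time by the reweighting algorithm of Chazelle and Welzl (1989). The calibration step is a convex program with polynomially many linear constraints, and it is solved once for all outcomes and parameter values.

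The degree of the polynomial grows with the complexity of the scores, and for $\gamma>0$ the search in (2) can be superpolynomial. The margin $\beta-1/2$ is also small when $d$ is large, so $N_0$ may be very large. The construction establishes what is statistically attainable. We have not studied its numerical performance.

## 6. Illustrative Examples

### 6.1 Parametric scores

Let $O\in\mathbb R^q$ with $q\ge2$, and let $s(O;\phi)$ be semialgebraic in $(O,\phi)$. Examples are polynomials of fixed degree, trees of fixed size, ReLU networks of fixed architecture, and finite unions of such families.

By quantifier elimination, the conditions $s(o;\phi)>t$ and $s(o;\phi)\le s(o';\phi)$ are determined by the signs of finitely many polynomials. Any $l$ polynomials of bounded degree in $v$ variables have $O(l^v)$ sign patterns (Pollack and Roy, 1993). Applying this bound in $o$, and then in $(\phi,t)$, shows that the model has type $(q,0)$. Hence $\beta=q/(2q-1)>1/2$, whatever the fixed number of parameters.

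Adding all open and closed halfspaces to $\mathcal H$ preserves the type and gives (E2). Subject to the moment condition, (OR) then contains all polynomials and all finite sums of monotone functions of linear indices.

### 6.2 Scores restricted only through their contours

Suppose only that each upper level set of $\pi$ is a semialgebraic set of bounded complexity in $\mathbb R^q$, such as an ellipsoid or a union of two boxes. Different contours need not share any parameter. This model has type $(q,1)$, so that $\beta=(q+1)/(3q-1)$. The exponent is $3/5$ for two covariates and $1/2$ for three.

The level sets in the proof of Theorem 4.3(a) can be realized as unions of two axis-parallel boxes in $\mathbb R^q$. For that class, the optimal average heterogeneity over worst-case covariates is thus $N^{-(q+1)/(3q-1)}$, up to logarithms.

### 6.3 Causal inference, semi-supervised learning and missing covariates

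Let $\delta$ be a treatment indicator. If $\pi$ is ordered by $s$, then $1-\pi$ is ordered by $-s$. When $\eta\le\pi\le1-\eta$, Theorem 4.5 can therefore be applied to each arm, and the difference is an efficient estimator of the average treatment effect.

Corollary 1 also gives a test of Fisher's sharp null hypothesis. Take any within-stratum permutation $p$-value, and maximize it over the assignments that differ from the observed one in at most $12k$ places. Under $\pi\in\Pi$, the size of this test exceeds its nominal level by at most $2N^{-2}$. No positivity or moment condition is needed.

In semi-supervised learning, $O$ is the covariate vector and $M$ is the label. In regression with missing covariates, $O$ contains the response and the complete covariates. Corollary 3 applies to both. Under (PS), no prediction of the missing component is needed to reach the bound for the given estimating equation.

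## 7. Conclusion

Ordinal information about the response mechanism determines a balancing score to accuracy $N^{-\beta}$, up to logarithms. Under strict positivity, the same exponent governs the smallest worst-case bias of outcome-free weights with bounded total, over models of a given type. When $\beta>1/2$ and the conditions of Theorem 4.5 hold, such weights reproduce the optimal augmentation without a link function or an outcome fit. When $\beta<1/2$, there are models in which no outcome-free weights can compete with an estimator that uses the outcomes.

Three questions remain open. We have not determined the exact exponent for each individual class, such as linear scores. We do not have an algorithm that is practical with many covariates. Finally, Theorem 4.1 needs no positivity, but the optimal use of its strata under weak overlap is unknown.

## Supplementary Material

### A. Two cited results

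Apart from standard probability inequalities, the proofs use two published facts.

**Fact A.1** (Chazelle and Welzl, 1989, with the packing bound of Haussler, 1995; see Matoušek, 1999, Chapter 5). *Let $d>1$. Suppose that any $l\ge1$ members of a set system divide the ground set into at most $Al^d$ nonempty cells. Then any $v$ elements can be arranged in a sequence such that each member of the system separates at most $C(A,d)\,v^{1-1/d}$ consecutive pairs.* A set separates a pair if it contains exactly one of its two elements.

**Fact A.2** (Rónyai, Babai and Ganapathy, 2001). *Over any field, the zero sets of $l$ polynomials of degree at most $h$ in $d$ variables determine at most $\binom{lh+d}{d}\le(lh+1)^d$ nonempty cells.*

### B. Proofs

The constant $C$ may change from line to line, and $N$ is large. Formula (1) gives

$$B^{1-1/d}\asymp N^{1-\beta},\qquad K\asymp N^{1-\beta-\gamma_*},\qquad2\gamma_*\le1-\beta,\tag{4}$$

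with equality in the last relation when $\gamma_*<\gamma$.

A set *cuts* a stratum if it contains some but not all of its units. The strata of a block lie in disjoint segments of the block's sequence. A set that cuts a stratum must separate a consecutive pair in the corresponding segment. By Fact A.1, each $H\in\mathcal H$ therefore cuts at most $CN^{1-\beta}$ strata in each block. Since the strata have fewer than $2L$ units,

$$\text{in each block, the strata cut by a given }H\in\mathcal H\text{ contain at most }k\text{ units.}\tag{5}$$

Let $\mathcal G$ be the $\sigma$-field generated by the pilot data $(\xi_i,\xi_i\delta_i)_{i\le N}$. Given $\mathcal G$, the strata are fixed, and the $\delta_i$ with $i\in I$ are independent with means $\pi_i$.

#### B.1 Proof of Theorem 4.1 and Corollary 1

*Step 1: there are at most $\exp(CN^{\gamma_*}\ell)$ distinct contrasts.* If $\gamma_*=\gamma$, this follows from (T2). Otherwise $K\le CN^{\gamma_*}$ by (4). A nonempty terminal segment of a tie-broken ranking has the form $H\cup\{i\in H':i\ge j\}$ with $H,H'\in\mathcal H$. There are thus at most $N^{2A+1}$ such segments. A contrast is determined by at most $3K$ of them: $K$ specify the blocks, and two per block specify the signs. This proves the claim.

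*Step 2: all contrasts are estimated accurately.* Fix a contrast $\psi$. The sum $\sum_i\psi_i(\ell\xi_i\delta_i-\pi_i)$ has $2kK$ independent centered terms. Each is bounded by $\ell$ and has variance at most $\ell$. By Bernstein's inequality, Step 1 and (4), with probability at least $1-N^{-3}$,

$$\max_\psi\Big|\sum_i\psi_i(\ell\xi_i\delta_i-\pi_i)\Big|\le C\{(kKN^{\gamma_*})^{1/2}\ell+N^{\gamma_*}\ell^2\}\le CN^{1-\beta}\ell^{5/2}\le k.\tag{6}$$

Since $B\ge\sqrt N$, Hoeffding's inequality shows that at least half of every block lies in $I$, except with probability $N^{-3}$. The strata are then defined and $n\ge N/2$. We work on these two events.

*Step 3: the largest contrast bounds the heterogeneity.* Fix $\pi'\in\Pi$, ordered by $s_0\in\mathcal R$. Put $H_t=\{i:\pi_i'>t\}\in\mathcal H$ and

$$D(s)=\max_{s'\in\mathcal R}\sum_i\psi_i(s,s')\pi_i'.$$

The maximum is attained at $s'=s_0$, because this score picks out the $k$ largest and the $k$ smallest values of $\pi'$ in every block at once.

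Consider a sorted vector of zeros and ones, of length at least $2k$. The sum of its last $k$ entries minus the sum of its first $k$ entries is the minimum of $k$, the number of ones and the number of zeros. Since $\pi'=\int_0^1\mathbf 1_{H_t}\,dt$, it follows that

$$D(s)=\int_0^1\sum_T\min\{|T\cap H_t|,\ |T\setminus H_t|,\ k\}\,dt,\tag{7}$$

where $T$ runs over the blocks of $s$. The same representation of $\pi'$ gives

$$V(\hat{\mathcal S};\pi')=\int_0^1\sum_S\frac{2|S\cap H_t|\,|S\setminus H_t|}{|S|}\,dt\le2\int_0^1\sum_S\min\{|S\cap H_t|,|S\setminus H_t|\}\,dt.$$

Restrict the last sum to the strata inside one block $T$ of $\hat s$. It is at most $|T\cap H_t|$, at most $|T\setminus H_t|$, and, by (5), at most $k$. Comparison with (7) yields

$$V(\hat{\mathcal S};\pi')\le2D(\hat s).$$

*Step 4: selection.* Each $H_t$ is a terminal segment of the ranking by $s_0$, so it cuts at most one block of $s_0$. Hence $D(s_0)\le k$ by (7).

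Let $\Delta=\sum_i|\pi_i-\pi_i'|$. By (6), the criterion minimized in (2) is uniformly within $k+\Delta$ of $D(s)$. Therefore $D(\hat s)\le3k+2\Delta$. The triangle inequality gives $V(\hat{\mathcal S};\pi)\le V(\hat{\mathcal S};\pi')+2\Delta$, and so $V(\hat{\mathcal S};\pi)\le6k+6\Delta$. The events in Step 2 do not depend on $\pi'$, so we may take the infimum over $\pi'$. This proves the theorem.

For the corollary, write $\delta_i=\mathbf 1\{U_i\le\pi_i\}$ with independent uniform variables $U_i$. For $i\in S$, set $\delta_i'=\mathbf 1\{U_i\le\bar\pi_S\}$, where $\bar\pi_S$ is the mean of $\pi$ over $S$. Given $\mathcal G$, the disagreements are independent, and their expected number is

$$\sum_S\sum_{i\in S}|\pi_i-\bar\pi_S|\le V(\hat{\mathcal S};\pi).$$

When the right side is at most $6k$, Chernoff's inequality bounds the probability of more than $12k$ disagreements by $e^{-2k}\le N^{-2}$. ∎

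#### B.2 Two lemmas on the weights

In this subsection, $\pi\in[\eta,1]^N$ and the strata are defined. All probabilities and expectations are conditional on $\mathcal G$. For a vector $f$, let $\mathsf Pf$ be the vector obtained by replacing each entry with its stratum mean. Write $V=V(\hat{\mathcal S};\pi)$.

**Lemma B.1.** *For every fixed vector $e$,*

$$\sum_{i\in I}|Ea_i-1|\le CV+1,\qquad\operatorname{Var}\Big(\sum_{i\in I}a_ie_i\Big)\le C\sum_{i\in I}e_i^2.$$

*Proof.* Fix a stratum $S$ of size $\nu$. If $R$ counts the respondents among all but one or two of its units, Chernoff's inequality gives $E(1+R)^{-l}\le C\nu^{-l}$ for $l=1,2,3$.

Take distinct $i,j\in S$, and let $R$ count the respondents among the other units of $S$. Then

$$Ea_i=\nu\pi_i\Big\{(1-\pi_j)E\frac1{1+R}+\pi_jE\frac1{2+R}\Big\}.$$

Subtracting the same formula with $i$ and $j$ exchanged gives

$$Ea_i-Ea_j=\nu(\pi_i-\pi_j)E\frac1{1+R}.$$

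Thus $|Ea_i-Ea_j|\le C|\pi_i-\pi_j|$. The average of $Ea_j$ over $S$ equals $P(R_S>0)$, which is within $e^{-\eta L}$ of one. Averaging over $j$, and summing over $i$ and $S$, proves the first claim, because $Ne^{-\eta L}\le1$.

For the second claim, fix $j\in S$. Let $R$ be the number of other respondents in $S$, and let $\tilde e$ be their mean of $e$, with $\tilde e=0$ if $R=0$. Changing $\delta_j$ from $0$ to $1$ changes $\sum_{i\in S}a_ie_i$ by $\nu(e_j-\tilde e)/(R+1)$. Since $\tilde e^2\le2\sum_{i\in S}e_i^2/(R+1)$, the expected square of this change is at most

$$C\Big(e_j^2+\nu^{-1}\sum_{i\in S}e_i^2\Big).$$

Sum over $j$ and $S$, and apply the Efron–Stein inequality. ∎

**Lemma B.2.** *With probability at least $1-N^{-2}$, the following statements hold.*

*(i) Every stratum has a respondent, and $\max_i|a_i-\delta_i/(\mathsf P\pi)_i|\le C\ell^{-1/2}$.*

*(ii) Some $\omega^*$ satisfies (3) and $\max_i|\omega_i^*-\delta_i/\pi_i|\le C\ell^{-1/2}$.*

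*(iii) If $V\le6k$, then $\omega=a$.*

*Proof.* Split each stratum into two nearly equal halves $S^1$ and $S^2$. For $j=1,2$, let $R^j$ be the number of respondents in $S^j$, and let $\Delta^j=\sum_{i\in S^j}(1-\delta_i/\pi_i)$. By Hoeffding's inequality, except with probability $N^{-3}$, all the quantities $|R^j-ER^j|$ and $|\Delta^j|$ are at most $C\sqrt{L\ell}$. Since $ER^j\ge\eta L/3$ and $L\ge\ell^2$, this proves (i). It also shows that every half contains a respondent.

For (ii) we use a half-sample correction in the spirit of Mickey (1959). Put

$$\omega_i^*=\delta_i\Big\{\frac1{\pi_i}+\frac{\Delta^2}{\max(R^1,1)}\Big\}\qquad(i\in S^1),$$

and define $\omega^*$ symmetrically on $S^2$. The two halves are independent and $E\Delta^j=0$, so $E\omega_i^*=1$ exactly. Moreover, $\sum_{i\in S}|\omega_i^*-1|\le C|S|$ always. On the event above, $\omega^*$ is nonnegative, lies within $C\ell^{-1/2}$ of $\delta/\pi$, and sums to $|S|$ on every stratum.

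On that event, only the strata cut by $H$ contribute to $\sum_{i\in I\cap H}(\omega_i^*-1)$. The contributions of the cut strata are independent and centered, and each is bounded by $C|S|$. By (5), the squared sizes of these strata sum to at most $2LkK$. Hoeffding's inequality and $|\mathcal H|\le N^A$ now bound their total, for all $H$ simultaneously, by

$$C(LkK\ell)^{1/2}\le CN^{1-\beta}\ell^3\le\tau/2,$$

except with probability $N^{-3}$. This proves (ii).

The same argument applies to $a$, which also sums to $|S|$ on every stratum under (i). The only difference is that the contributions are not centered. When $V\le6k$, Lemma B.1 bounds the absolute value of their total mean by $Ck\le\tau/2$. Thus $a$ satisfies (3), except with a further probability $N^{-3}$, and it is then the minimizer. ∎

Write $\|f\|_u=(n^{-1}\sum_{i\in I}|f_i|^u)^{1/u}$. On the event of Lemma B.2, the definition of $\omega$ gives $\|\omega-a\|_4\le\|\omega^*-a\|_4$. Together with (i) and (ii), this yields

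$$\|\omega-\delta/\pi\|_4\le C(\ell^{-1/2}+\|\pi-\mathsf P\pi\|_4).\tag{8}$$

If all upper level sets of a vector $f$ lie in $\mathcal H$, then (3) gives

$$\Big|\sum_{i\in I}(\omega_i-1)f_i\Big|=\Big|\int_{\min f}^{\max f}\sum_{i\in I}(\omega_i-1)\mathbf 1\{f_i>t\}\,dt\Big|\le2\tau\max_i|f_i|.\tag{9}$$

Finally, for any fixed vector $f$, put $W(f)=\sum_{i\in I}(a_i-1)(f-\mathsf Pf)_i$. Suppose that $V\le6k$. Then $\sum_{i\in I}(\omega_i-1)f_i=W(f)$ on the event of Lemma B.2, and Lemma B.1 gives

$$|EW(f)|\le Ck\max_i|f_i|,\qquad\operatorname{Var}W(f)\le Cn\|f-\mathsf Pf\|_2^2.\tag{10}$$

#### B.3 Proof of Theorem 4.2

Let $\bar y_I$ be the mean of $y$ over $I$, with $\bar y_I=\bar y$ if $I$ is empty. Given $n$, the set $I$ is a simple random sample. Hence $\bar y_I-\bar y$ has mean zero and second moment at most $C/N$.

The events of Theorem 4.1 and Lemma B.2 fail with total probability at most $2N^{-2}$. The quantities $\hat\theta$, $\bar y_I$ and $W(y)/n$ are bounded by $2$ whenever they are defined. These failures therefore contribute $O(N^{-2})$ to first and second moments.

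In case (a), we have $V\le6k$ and $\hat\theta-\bar y_I=W(y)/n$ outside the failure events. Both assertions follow from (10).

In case (b), let $m=Ey$. Then

$$n(\hat\theta-\bar y_I)=\sum_{i\in I}(\omega_i-1)m_i+\sum_{i\in I}(\omega_i-1)(y_i-m_i).$$

By (9), the first sum is at most $2J\tau$ in absolute value. Given $(\delta,\xi)$, the second sum has mean zero and variance at most $n\|\omega-1\|_2^2$. This is at most $Cn$ by (8). ∎

#### B.4 Proof of Theorem 4.3

*A common construction.* Let $p$ be an integer with $p\le B^{1/d}$ and $p\asymp B^{1/d}$. Form $K$ *clusters*, indexed by $b=1,\dots,K$, each a copy of $\{1,\dots,p\}^d$. Divide them into $G=\min(K,\lceil N^{\gamma_*}\rceil)$ *groups*, each with at most $2K/G$ clusters. By (4), $G\asymp N^{\gamma_*}$. The number $n_g$ of units in group $g$ therefore satisfies

$$n_g/p\le2Kp^{d-1}/G\le CK^2.\tag{11}$$

We shall specify a family $\mathcal Z$ of at most $N^C$ subsets of $\{1,\dots,p\}^d$, including the empty and the full set. Any $l$ of its members will determine at most $Cl^d$ cells. Independently for each group, we draw marks $z_i\in\{0,1\}$ from a list of at most $N^C$ markings. In each marking, the marked part of every cluster belongs to $\mathcal Z$.

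For a number $0<\alpha\le1/(4K)$, give a unit $i$ of cluster $b$ the score and propensity

$$s_i=2b+z_i,\qquad\pi_i=\mu_i+\alpha z_i,\qquad\text{where }\mu_i=\frac14+\frac{2b-1}{4K}.$$

Units outside the clusters have score $0$ and propensity $1/4$. Then $\pi\in[1/4,3/4]^N$, and $\pi$ is a nondecreasing function of $s$. Let $\mathcal R$ consist of all scores obtained in this way. Since $\log|\mathcal R|\le CG\ell$, condition (T2) holds.

Let $\mathcal H$ consist of the whole population and of the sets formed by all clusters above some $b$ together with a member of $\mathcal Z$ inside cluster $b$. It contains the level sets of the scores and has at most $N^C$ members. Take $l$ members, of which $l_b$ have boundary cluster $b$. A cluster with $l_b\ge1$ is divided into at most $Cl_b^d$ cells. All remaining units fall into at most $l+2$ cells. Since $\sum_bl_b\le l$, condition (T1) holds.

*Proof of (a).* Take $p=\lfloor B^{1/d}\rfloor$, so that the clusters contain $N-o(N)$ units. Take $\alpha=c_0/K$, where $c_0\le1/4$ is a small constant. The nontrivial members of $\mathcal Z$ are the $dp$ slices obtained by fixing one coordinate. For group $g$, draw a slice $Z_g$ uniformly, and mark it in every cluster of the group. If the clusters are placed side by side along one axis of $\mathbb R^d$, each level set is a union of two boxes.

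Consider a covered unit $i$ in some cluster and a slice $Z$ that contains it. Let $\chi_i(Z)$ be the fraction of the units in its stratum that lie outside the copy of $Z$ in its cluster. Put $\chi_i(Z)=0$ if $i$ is not covered, and define

$$X_g(Z)=\sum_{i\in\text{group }g,\ i\in Z}\chi_i(Z)\ \in[0,n_g/p].$$

The propensity of a marked unit differs by at least $\alpha$ from that of every unit outside the marked part of its cluster. Hence

$$V(\mathcal S;\pi)\ge\alpha\sum_gX_g(Z_g).$$

Within a cluster, the $d$ slices through $i$ have only $i$ in common. For a covered unit in a stratum $S$, it follows that $\sum_{Z\ni i}\chi_i(Z)\ge(|S|-1)/|S|\ge1/2$. At least $N/3$ units of the clusters are covered. If the $Z_g'$ are uniform slices independent of everything else, we obtain

$$\sum_gEX_g(Z_g')\ge\frac N{6dp}.$$

Changing $Z_g$ alters at most $2n_g/p$ propensities, each by $\alpha$. By (11), the Kullback–Leibler divergence between the two laws of the data is at most $Cc_0^2$. By Pinsker's inequality, the joint laws of $(\mathcal S,Z_g)$ and $(\mathcal S,Z_g')$ are within $Cc_0$ in total variation. Thus $EX_g(Z_g)\ge EX_g(Z_g')-Cc_0n_g/p$. For small $c_0$, summing over $g$ gives

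$$EV(\mathcal S;\pi)\ge\frac{\alpha N}{12dp}\ge cN^{1-\beta}.$$

The supremum over $\pi$ is at least this average.

*Proof of (b).* Let $p$ be a prime with $B^{1/d}/4\le p\le B^{1/d}$, and identify each cluster with $\mathbb F_p^d$. Fix an integer $h\ge8/\epsilon$, and put $\alpha=N^{-\epsilon}/(4K)$. Constants may now depend on $h$. Let $\mathcal Z$ consist of the zero sets of polynomials of degree at most $h+1$ in $d$ variables. By Fact A.2, it has the required properties.

By (4), $K\le p^d$, so we can label the clusters by distinct points $v_b\in\mathbb F_p^d$. For each group, draw a polynomial $P_g$ of degree at most $h$ in $2d$ variables, with independent uniform coefficients. Mark the unit at position $x$ of cluster $b$ in that group if

$$x_1^{h+1}+P_g(x,v_b)=0.$$

The left side is monic in $x_1$, so each cluster has at most $(h+1)p^{d-1}$ marked units. Polynomials of degree at most $h$ interpolate arbitrary values at any $h+1$ distinct points. Consequently any $h+1$ marks are independent, each with mean $1/p$. This is the construction of limited independence of Joffe (1974).

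Fix a unit $i$ in a group $g$. For $t=0,1$, let $Q_t$ be the law of the other response indicators of that group, averaged over the marks, given $z_i=t$. Let $Q$ be the product Bernoulli law with means $\bar\pi_j=\mu_j+\alpha/p$. Let $z$ and $z'$ be independent markings, each conditioned to equal $t$ at $i$. Then

$$1+\chi^2(Q_t,Q)=E\prod_{j\ne i}(1+\zeta_j),\qquad\zeta_j=\frac{\alpha^2(z_j-1/p)(z_j'-1/p)}{\bar\pi_j(1-\bar\pi_j)},$$

where $j$ runs over the group.

Expand the product. Given the mark at $i$, any $h$ other marks are independent with mean $1/p$. All terms of degrees $1,\dots,h$ therefore have mean zero. Every marking satisfies $\sum_j(z_j-1/p)^2\le(h+2)n_g/p$. The Cauchy–Schwarz inequality and (11) then give

$$\sum_j|\zeta_j|\le C\alpha^2K^2\le N^{-\epsilon}.$$

The terms of degree $l$ thus have total absolute value at most $N^{-\epsilon l}/l!$, and

$$\chi^2(Q_t,Q)\le\sum_{l>h}\frac{N^{-\epsilon l}}{l!}\le N^{-8}.$$

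It follows that the Hellinger distance $\|\sqrt{Q_1}-\sqrt{Q_0}\|_{L^2}$ is at most $2N^{-4}$. This bound is unchanged if we adjoin the indicators outside the group and the randomization, because these are independent of the group.

Suppose that $Ew_i^2\le4N^2$ throughout $\Pi_{1/4}$. Let $\hat u$ be the weight $w_i$ computed with $\delta_i$ set to one. It does not depend on $\delta_i$, and $w_i=\delta_i\hat u$. Hence $E_\pi w_i=\pi_iE_\pi\hat u$ and $E_\pi\hat u^2\le16N^2$.

Put $u_t=E(\hat u\mid z_i=t)$. As in the bias–variance bounds of Derumigny and Schmidt-Hieber (2023), the Cauchy–Schwarz inequality gives

$$|u_1-u_0|\le\|\sqrt{Q_1}-\sqrt{Q_0}\|_{L^2}\sum_{t=0,1}\{E(\hat u^2\mid z_i=t)\}^{1/2}\le16N^{-3}\le\alpha/2.$$

On the other hand, $1/\mu_i-1/(\mu_i+\alpha)\ge\alpha$. Each value of $z_i$ has probability at least $1/p$. Averaging over the marks and using Jensen's inequality, we obtain

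$$E\,|E_\pi w_i-1|\ge\frac1p\sum_{t=0,1}|(\mu_i+\alpha t)u_t-1|\ge\frac1{4p}\sum_{t=0,1}\Big|u_t-\frac1{\mu_i+\alpha t}\Big|\ge\frac\alpha{8p}.$$

Now sum over the $Kp^d$ units of the clusters. Some marking satisfies

$$\operatorname{Bias}(w;\pi)\ge\frac{\alpha Kp^{d-1}}{8N}\ge cN^{-\beta-\epsilon}.$$

It remains to treat the RMSE of unrestricted weights. We may assume that its supremum is at most one. Taking $y$ to be the $i$th coordinate vector gives $E(w_i-1)^2\le N^2$, and hence $Ew_i^2\le4N^2$. The bias bound therefore applies, and the RMSE is at least the bias.

Finally, take $\pi\equiv1/2$, and average over independent random signs $y_i$. Because $w_i=0$ with probability at least $1/2$, the mean squared error is $N^{-2}\sum_iE(w_i-1)^2\ge1/(2N)$. The two lower bounds together prove the claim. ∎

#### B.5 Proof of Lemma 4.4 and Corollary 2

Let $\mathcal D=\{\pm\mathbf 1_{H^c}:H\in\mathcal H\}$ and $\lambda=\frac12(N^{-1}\log|\mathcal D|)^{1/2}$. For large $N$, we have $\lambda\le1/2$. Starting from $M_0=0$, define recursively

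$$\hat y_j=\operatorname{sign}\sum_{f\in\mathcal D}e^{\lambda M_{j-1}(f)}f_j,\qquad M_j(f)=\sum_{i\le j}\delta_if_i(y_i-\hat y_i).$$

The estimator is $\tilde\theta=N^{-1}\sum_i\hat y_i$.

We have $(y_j-\operatorname{sign}v)v\le0$ for every real $v$, and $e^x\le1+x+x^2$ for $|x|\le1$. At each step, the sum $\sum_fe^{\lambda M_j(f)}$ therefore grows by a factor of at most $1+4\lambda^2$. Since $\mathcal D$ is symmetric, it follows that

$$\max_f|M_N(f)|\le4(N\log|\mathcal D|)^{1/2}.$$

For $\pi\in\Pi_\eta$, write $1/\pi_i=\int_0^{1/\eta}\mathbf 1\{\pi_i<1/t\}\,dt$. Each set $\{i:\pi_i<1/t\}$ is the complement of a member of $\mathcal H$. Hence

$$\Big|\sum_i\frac{\delta_i}{\pi_i}(y_i-\hat y_i)\Big|\le C\sqrt{N\ell}.$$

Because $\hat y_i$ depends only on earlier units, $\sum_i(1-\delta_i/\pi_i)(y_i-\hat y_i)$ is a martingale sum, with variance at most $4N/\eta$. The two sums add to $N(\bar y-\tilde\theta)$, which proves the lemma.

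By (1), $\beta\ge1/2$ if and only if $\gamma_*\le1/(2d-2)$. For $d\ge2$, the inequality $(d-1)/(3d-1)\le1/(2d-2)$ is equivalent to $d\le3$. Corollary 2 now follows from Theorem 4.2(a), from Theorem 4.3(b) with $\epsilon<1/2-\beta$, and from the lemma. ∎

#### B.6 Proof of Theorem 4.5 and Corollary 3

We apply the preceding results conditionally on the covariates. A function of $O$ is identified with its vector of sample values. Since $\beta\le2/3$, condition (E3) implies $r>6$.

*Step 1: the strata become fine.* We claim that

$$\|f-\mathsf Pf\|_4\xrightarrow{p}0\qquad\text{whenever }Ef(O)^4<\infty.\tag{12}$$

By (E2), $f$ can be approximated arbitrarily well in $L^4$ by a function $f'$ that is constant on the cells of finitely many sets $H_1,\dots,H_l\in\mathcal H$. The vector $f'-\mathsf Pf'$ is bounded, and it vanishes on the strata that none of these sets cuts. By (5), the other strata contain at most $lkK=o(N)$ units. Thus $\|f'-\mathsf Pf'\|_4=o_p(1)$.

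The operator $\mathsf P$ is a contraction for $\|\cdot\|_4$, so $\|f-\mathsf Pf\|_4\le2\|f-f'\|_4+o_p(1)$. The law of large numbers proves (12). Applying (12) to $\pi$ in (8) gives

$$\|\omega-\delta/\pi\|_4\xrightarrow{p}0.\tag{13}$$

*Step 2: the regression function is balanced.* We show that

$$\sum_{i\in I}(\omega_i-1)m(O_i)=o_p(\sqrt N).\tag{14}$$

The sample maximum of a variable with finite $r$th moment is $O_p(N^{1/r})$, and $\tau N^{1/r}=o(\sqrt N)$ by (E3). Under (OR), claim (14) therefore follows from (9), applied to each component of $m$.

Under (PS), Theorem 4.1 and Lemma B.2 show that the left side of (14) equals $W(m)$ with probability tending to one. By (10), the conditional mean of $W(m)$ is $O_p(kN^{1/r})=o_p(\sqrt N)$. By (10) and (12), its conditional variance is $o_p(N)$. This proves (14).

*Step 3: linearization.* Put $\varepsilon_i=Y_i-m(O_i)$ and $v(O)=\operatorname{Var}(Y\mid O)$. Then

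$$n(\hat\theta-\theta_0)=\sum_{i\in I}\varphi_i+\sum_{i\in I}(\omega_i-1)m(O_i)+\sum_{i\in I}(\omega_i-\delta_i/\pi_i)\varepsilon_i.$$

Condition on the covariates, $\delta$ and $\xi$. The weights are then fixed, and by MAR the $\varepsilon_i$ are independent and centered. The last sum has conditional variance at most $n\|\omega-\delta/\pi\|_4^2\|v\|_2$, which is $o_p(N)$ by (13). The middle sum is $o_p(\sqrt N)$ by (14).

Given $\xi$, the difference $n^{-1}\sum_{i\in I}\varphi_i-N^{-1}\sum_{i\le N}\varphi_i$ has mean zero and variance $(1/n-1/N)E\varphi^2=o_p(1/N)$. The expansion follows.

*Step 4: the variance estimator.* On the event of Lemma B.2, the $a_i$ are bounded by a constant and $\mathsf Pa=1$. Thus

$$\hat m-\mathsf Pm=\mathsf P(a\varepsilon)+\mathsf P\{a(m-\mathsf Pm)\}.$$

The second term has $\|\cdot\|_4$-norm $o_p(1)$ by (12). Each entry of the first term is an average of at least $L$ conditionally independent centered variables. Hence the conditional mean of $\|\mathsf P(a\varepsilon)\|_4^4$ is at most

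$$CL^{-2}\,n^{-1}\sum_{i\in I}E(\varepsilon_i^4\mid O_i)=o_p(1).$$

With (12), this gives $\|\hat m-m\|_4=o_p(1)$. By (13) and Hölder's inequality, the vector $\omega(Y-\hat m)+\hat m-\hat\theta$ is within $o_p(1)$ of $\varphi$ in $\|\cdot\|_2$. Since $\|\varphi\|_2^2\to E\varphi^2$ in probability, the theorem is proved.

*Step 5: estimating equations.* Let $\hat U(\theta)=n^{-1}\sum_{i\in I}\omega_iU(\theta;Z_i)$. The theorem gives

$$\hat U(\theta_0)=N^{-1}\sum_i\varphi_i+o_p(N^{-1/2}).$$

By (13), the Cauchy–Schwarz inequality and the uniform law of large numbers, $\partial_\theta\hat U$ converges in probability, uniformly near $\theta_0$, to the continuous function $E\,\partial_\theta U(\theta;Z)$. With probability tending to one, the map $\theta\mapsto\theta-\Gamma^{-1}\hat U(\theta)$ is therefore a contraction of a small ball about $\theta_0$ into itself, with constant at most $1/2$. Its fixed point is a root within $O_p(N^{-1/2})$ of $\theta_0$. Taylor expansion gives the stated formula. ∎
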